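# Short Proofs of Hardness and Exactness for Size-Bounded Community Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search (SCS) asks for a connected subgraph of largest minimum degree that contains a query vertex and has between $\ell$ and $h$ vertices. Yao and Chang proved that SCS is NP-hard and gave an exact algorithm, SC-BRB. We give short proofs of both results. The hardness proof leaves the input graph unchanged, at the price of being a Turing reduction. For many-one hardness we retain their extra vertex. The exactness proof covers all reduction rules, upper bounds and branches of SC-BRB, and uses no outside result. It assumes that the search starts from a feasible community and abandons a partial solution when no candidate is adjacent to it. Its main step derives all the greedy upper bounds from one monotone recurrence.

## 1 INTRODUCTION

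Community search looks for a cohesive subgraph around a given vertex. When cohesiveness means minimum degree and any size is acceptable, repeatedly deleting a vertex of least degree finds an optimum [13]. Yao and Chang [14] studied the *size-bounded community search* (SCS) problem, in which the answer must have between $\ell$ and $h$ vertices.

Their paper has two principal results. Its one numbered theorem says that SCS is NP-hard with a single query vertex. The proof passes to a decision problem and attaches a universal vertex to an instance of the clique problem. Its algorithmic result is that the branch-reduce-and-bound procedure SC-BRB returns an optimum. This rests on a series of rules and lemmas whose proofs are deferred to a technical report [15].

The delicate point in the second result concerns the upper bounds. They are computed by a greedy process that invents edges, and one must show that the real edges cannot do better. We measure how far a degree vector falls short of each target $t$. A greedy round changes these shortfalls by an exact monotone recurrence, and any other round satisfies the same recurrence as an inequality. Induction then gives the comparison, with no exchange of edges and no analysis of ties or processing order.

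**Contributions.** We prove the following.

- SCS is NP-hard under Turing reductions, by an argument that constructs no graph (Theorem 2.1).
- SC-BRB is exact when started from a feasible community, with the stopping convention of Section 3 (Theorem 3.1). One lemma covers both the neighbor reconstruction bound and the degree classification bound. We also prove that the output is connected, although the search never tests this.

These claims have limits. The hardness proof of [14] is already very short, so the saving there is small, and we have nothing simpler for the many-one form (Remark 2.2). We have not been able to consult [15] or the full text of [9]. We therefore cannot certify that our exactness proof is simpler than every existing one, and its routine steps may coincide with theirs.

**Related Works.** Sozio and Gionis [13] introduced community search with a size upper bound. As noted in [14], their reduction from Steiner tree needs several query vertices. As we recall it, Cui et al. [2] reduce from the clique problem for a minimum-size variant. An added query vertex also appears in the recent hardness proof of Zhang et al. [16] for heterogeneous networks. Trying every vertex as the root, as we do instead, is a folklore device. Liu et al. [9] give faster exact algorithms for SCS.

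The greedy process belongs to the theory of $(0,1)$-matrices with given line sums, due to Gale [4] and Ryser [12]. Mo et al. [10] study it as "valley filling" and prove it optimal in the majorization order, so its optimality is not new. Comparing vectors through sums of positive parts is classical [6], and related tail-sum conditions occur in energy scheduling [1, 11]. Our part is the direct derivation in Section 4.2 and its application to SC-BRB. Lemma 4.1 uses the standard packing of neighborhoods along a shortest path, as in Erdős et al. [3]. The algorithm, with all its rules and bounds, is due to [14].

## 2 PRELIMINARIES

Let $G=(V,E)$ be a finite simple undirected graph. We write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and $N[S]=\bigcup_{v\in S}N[v]$. A vertex set $S$ also stands for the subgraph it induces. Table 1 lists the remaining notation.

**Table 1: Notation**

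| Notation | Meaning |
|---|---|
| $d_S(v)$ | number of neighbors of $v$ in $S$, whether or not $v\in S$ |
| $d_{\min}(S)$ | $\min_{v\in S}d_S(v)$ |
| $\mathrm{dist}_S(u,v)$ | distance within $S$, possibly $\infty$ |
| $\mathrm{cn}(v)$ | core number: the largest $d_{\min}(S)$ over sets $S\ni v$ |

**Problem Definition (SCS).** The input is $G$, a vertex $q$, and integers $1\le\ell\le h$. A *feasible community* is a connected set $X\ni q$ with $\ell\le|X|\le h$. The task is to find a feasible community maximizing $d_{\min}(X)$, if there is one. Such a community is *optimal*, and its minimum degree is the *optimal min-degree*.

Considering only induced subgraphs loses nothing, since adding edges preserves connectivity and lowers no degree. As SCS is an optimization problem, we use NP-hardness in the sense of Garey and Johnson [5, Chapter 5], that is, under polynomial-time Turing reductions. The only outside result used in this paper is Karp's theorem [7]: given $G$ and $k\ge1$, deciding whether $G$ has a $k$-vertex clique is NP-complete.

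**Theorem 2.1.** *SCS, with a single query vertex, is NP-hard under Turing reductions.*

*Proof.* A graph on at most $k$ vertices has minimum degree at least $k-1$ exactly when it is a $k$-clique. Hence $G$ has a $k$-clique if and only if one of the $|V|$ queries $(q,[1,k])$, $q\in V$, on $G$ itself has optimal min-degree $k-1$. □

The same proof works with $[\ell,k]$ in place of $[1,k]$ for any $1\le\ell\le k$. In particular, it covers the case $\ell=h$ used in [14].

**Remark 2.2.** The proof in [14] also shows that the decision version, which asks for a feasible community of at least a given minimum degree, is many-one NP-complete. To recover this, merge our queries by their device. Add a vertex $z$ adjacent to all of $V$, and ask for minimum degree $k$ in the query $(z,[k+1,k+1])$. The solutions are the $k$-cliques of $G$ with $z$ added. A community is itself a certificate, so the problem is in NP.

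## 3 THE ALGORITHM TO BE VERIFIED

We restate SC-BRB, leaving open the choices that affect only its speed. It is a branch-and-bound search [8] that stores a community $H$ and the value $\tilde k=d_{\min}(H)$. An *instance* is a pair $(C,R)$ of disjoint vertex sets with $q\in C$. Here $C$ is the partial solution and $R$ is the set of candidates. The instance *admits* a feasible community $X$ if $C\subseteq X\subseteq C\cup R$.

**Reduction Rules.** For integers $k,D\ge1$, let

$$
n(k,D)=\begin{cases}k+D&\text{if }D\le2\text{ or }k=1,\\ k+D+1+\lfloor D/3\rfloor(k-2)&\text{otherwise,}\end{cases}
$$

and let $n(k,\infty)=\infty$.

1. Delete $v$ from $R$ if $\min\{d_{C\cup R}(v),\ d_C(v)+h-|C|-1\}\le\tilde k$.
2. Delete $v$ from $R$ if $n(\tilde k+1,\mathrm{dist}_{C\cup R}(u,v))>h$ for some $u\in C$.
3. If $u\in C$ and $d_{C\cup R}(u)=\tilde k+1$, move $N(u)\cap R$ from $R$ to $C$.

**Upper Bounds.** Suppose $b=h-|C|>0$. The degree-based bound is

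$$U_d=\min_{u\in C}\min\{d_{C\cup R}(u),\ d_C(u)+b\}.$$

For nonempty $T\subseteq C$, define $U(T)$ by a greedy process. The *budgets* are the $b$ largest numbers in the list $(d_T(v))_{v\in R}$, padded with zeros if $|R|<b$. Start with the vector $x=(d_C(u))_{u\in T}$. For each budget $c$, in any order, perform one *round*: add $1$ to the $c$ smallest entries of $x$, breaking ties arbitrarily. Then $U(T)$ is the least entry of the final vector.

The neighbor reconstruction bound of [14] is $U(C)$. The degree classification bound is a minimum of values $U(T)$ over sets of the form $T=\{u\in C:d_C(u)\le\tau\}$. We let $\mathrm{UB}(C,R)$ be the minimum of any nonempty selection from $U_d$ and the numbers $U(T)$. This covers the early termination rules of [14], which only omit terms of a minimum.

**Branching.** A vertex $v^*\in R$ *dominates* another vertex $v\in R$ if $N(v)\cap(C\cup R)\subseteq N[v^*]$.

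**Algorithm 1: SC-BRB**

```
 1  H ← a feasible community;  k̃ ← d_min(H)
 2  if k̃ < min{cn(q), h−1} then BRB({q}, {v ≠ q : cn(v) > k̃})
 3  return H

    Procedure BRB(C, R)
 4  apply any finite sequence of Rules 1–3 to (C, R)
 5  if ℓ ≤ |C| ≤ h and d_min(C) > k̃ then H ← C;  k̃ ← d_min(C)
 6  if |C| < h, some vertex of R has a neighbor in C, and UB(C,R) > k̃ then
 7      v* ← a vertex of R with a neighbor in C
 8      v_1, ..., v_s ← the vertices dominated by v*, in any order
 9      for i = 1, ..., s do BRB(C ∪ {v*, v_i}, R \ {v*, v_1, ..., v_i})
10      BRB(C ∪ {v*}, R \ {v*, v_1, ..., v_s})
11      BRB(C, R \ {v*, v_1, ..., v_s})
```

Line 6 makes a stopping convention explicit. The pseudocode of [14] tests only $R\ne\emptyset$, while its text requires $v^*$ to be connected to $C$. The two tests agree when Rule 2 is applied exhaustively, because that rule empties $R$ if no edge joins $R$ to $C$. The connection score of [14] is one way to make the choice in Line 7.

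**Theorem 3.1.** *Given a feasible community in Line 1, Algorithm 1 terminates and returns an optimal community, however its free choices are made.*

## 4 A SHORT PROOF OF EXACTNESS

Sections 4.1, 4.2 and 4.3 treat the reductions, the bounds and the branching. Section 4.4 combines them.

### 4.1 Reducing Techniques

**Lemma 4.1.** *Let $k,D\ge1$ be integers. If $X$ is connected, $d_{\min}(X)\ge k$, and two vertices are at distance at least $D$ in $X$, then $|X|\ge n(k,D)$.*

*Proof.* Take a shortest path $p_0,\dots,p_D$ of length $D$ in $X$. It has no chords, so each end has at least $k-1$ neighbors off the path, and each inner vertex has at least $k-2$. Counting the path and the neighbors of $p_0$ gives $|X|\ge k+D$.

If $j=\lfloor D/3\rfloor\ge1$, the vertices $p_0,p_3,\dots,p_{3j-3},p_D$ are pairwise at distance at least $3$. Their neighborhoods in $X$ are therefore disjoint, and

$$|X|\ge D+1+2(k-1)+(j-1)(k-2)=k+D+1+j(k-2).\qquad\square$$

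**Lemma 4.2.** *If $(C,R)$ admits $X$ and $d_{\min}(X)>\tilde k$, then it still admits $X$ after any of Rules 1–3.*

*Proof.* Let $v\in X\setminus C$. Both terms of the minimum in Rule 1 are at least $d_X(v)>\tilde k$, so Rule 1 does not delete $v$. For $u\in C$ we have $\mathrm{dist}_{C\cup R}(u,v)\le\mathrm{dist}_X(u,v)<\infty$. Lemma 4.1 gives $n(\tilde k+1,\mathrm{dist}_{C\cup R}(u,v))\le|X|\le h$, so Rule 2 does not delete $v$ either. In Rule 3, $u$ has exactly $\tilde k+1$ neighbors in $C\cup R$ and at least that many in $X$, so every moved vertex is in $X$. □

### 4.2 Upper Bounding Techniques

For $x\in\mathbb Z^T$ and $t\in\mathbb Z$, define the *shortfall*

$$F_t(x)=\sum_{u\in T}\max\{t-x_u,\,0\}.$$

It is zero exactly when all entries of $x$ are at least $t$.

**Lemma 4.3 (Shortfall Recurrence).** *Let $0\le c\le|T|$, and let $x'$ arise from $x$ by adding $1$ to at most $c$ distinct entries. For every integer $t$,*

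$$F_t(x')\ge\max\{F_t(x)-c,\ F_{t-1}(x)\}.$$

*Equality holds if the increased entries are the $c$ smallest.*

*Proof.* Exactly $F_t(x)-F_{t-1}(x)$ entries of $x$ are below $t$, and $F_t$ drops by one for each of these that is increased. The drop is thus at most $\min\{c,\ F_t(x)-F_{t-1}(x)\}$, and increasing the $c$ smallest entries attains this value. □

**Lemma 4.4.** *If $|C|<h$ and $(C,R)$ admits $X$, then $\mathrm{UB}(C,R)\ge d_{\min}(X)$.*

*Proof.* The set $X\setminus C$ consists of at most $b$ vertices of $R$. Hence $d_X(u)\le\min\{d_{C\cup R}(u),d_C(u)+b\}$ for $u\in C$, which gives $U_d\ge d_{\min}(X)$.

Now fix $T$. The budgets are the largest values of $d_T$ on $R$, so we can assign the vertices $w\in X\setminus C$ to distinct rounds with budget at least $d_T(w)$. Alongside the greedy vector $x$, run a vector $y$ from the same start. In the round assigned to $w$, add $1$ to the entries of $y$ indexed by $N(w)\cap T$. In an unassigned round, leave $y$ unchanged. At the end, $y=(d_X(u))_{u\in T}$.

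Initially $F_t(x)\le F_t(y)$ for all $t$. By Lemma 4.3, a round with budget $c$ preserves this:

$$
\begin{aligned}
F_t(x')&=\max\{F_t(x)-c,\ F_{t-1}(x)\}\\
&\le\max\{F_t(y)-c,\ F_{t-1}(y)\}\le F_t(y').
\end{aligned}
$$

For $t=d_{\min}(X)$, the final $y$ has shortfall zero. So does the final $x$, and hence $U(T)\ge d_{\min}(X)$. □

*Example 4.1.* Take $x=(1,3,3,2,1)$ and budgets $3,3,2$, the data of Example 4.3 in [14]. The recurrence takes $(F_1,F_2,F_3,F_4)$ through

$$(0,2,5,10)\to(0,0,2,7)\to(0,0,0,4)\to(0,0,0,2).$$

At the end $F_3=0<F_4$, so the bound is $3$.

### 4.3 Branching Techniques

**Lemma 4.5.** *If $(C,R)$ admits $X$, then one of the instances in Lines 9–11 admits a feasible community of minimum degree at least $d_{\min}(X)$.*

*Proof.* Suppose $X$ contains some $v_i$ but not $v^*$. Every neighbor of $v_i$ in $X$ is adjacent to $v^*$. Replacing $v_i$ by $v^*$ therefore gives a set that contains $C$ and has a spanning copy of $X$. This set is feasible, and its minimum degree is no smaller.

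We may thus assume that $X$ contains $v^*$ whenever it contains some $v_i$. If it contains some $v_i$, use Line 9 with the least such $i$. Otherwise use Line 10 if $v^*\in X$, and Line 11 if not. □

Line 5 does not test connectivity, and nothing in Line 9 requires $v_i$ to have a neighbor in $C\cup\{v^*\}$. The next lemma shows that this does no harm.

**Lemma 4.6.** *Throughout the search, if $d_{\min}(C)\ge1$, then $C$ is connected.*

*Proof.* Let $Q$ be the component of $q$ in $C$. We show that every vertex of $C\cup R$ with a neighbor in $C$ lies in $N[Q]$.

This holds when $C=\{q\}$, and it survives deletions from $R$. A vertex moved by Rule 3, or chosen as $v^*$, has a neighbor in $C$ and so lies in $N[Q]$. On entering $C$ it joins $Q$, and its neighbors then lie in $N[Q]$. A vertex $v_i$ enters $C$ only together with $v^*$, and its neighbors in $C\cup R$ lie in $N[v^*]\subseteq N[Q]$. The property is therefore preserved.

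If $d_{\min}(C)\ge1$, it gives $C\subseteq N[Q]$. Since $Q$ is a component of $C$, we get $C=Q$. □

### 4.4 Putting the Lemmas Together

*Proof of Theorem 3.1.* Each recursive call has a smaller $R$ than its parent, so the algorithm terminates. The value $\tilde k$ is nonnegative and never decreases. By Lemma 4.6, Line 5 stores only feasible communities.

Let $k^*$ be the optimal min-degree. Suppose that $\tilde k<k^*$ at the end, and hence throughout. We have $k^*\le h-1$, and every vertex of an optimal community has core number at least $k^*$. So Line 2 calls BRB on an instance admitting an optimal community.

Among all calls on such instances, consider the last one to start, and let $X$ be an optimal community it admits. By Lemma 4.2, it still admits $X$ after Line 4. Then $C\ne X$, since otherwise Line 5 would set $\tilde k=k^*$. Thus $|C|<h$, and, as $X$ is connected, some vertex of $X\setminus C\subseteq R$ has a neighbor in $C$. Lemma 4.4 gives $\mathrm{UB}(C,R)\ge k^*>\tilde k$, so the test in Line 6 succeeds. By Lemma 4.5, a later call admits an optimal community, a contradiction. □

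## 5 CONCLUSION

SCS is NP-hard under Turing reductions because a query with size bound $k$ detects whether its query vertex lies in a $k$-clique. Given a feasible start, the exactness of SC-BRB as stated in Algorithm 1 follows from a count along a shortest path, the shortfall recurrence, a vertex replacement and a connectivity invariant. Lemma 4.4 holds for every nonempty $T\subseteq C$, so sets other than the degree classes of [14] can be used for pruning without further proof.
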